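# Cross-Class Curvature and the Limits of Byzantine-Robust Support Recovery in Sparse Softmax Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the shared normalization of softmax regression can cause false selections when the features are independent. For $K\ge3$ classes it can. The incoherence condition behind existing support guarantees holds for all coefficient values on a support only if that support is a rectangle. On every other support it can fail by an arbitrarily large factor, and no norm penalty removes the failure. For Gaussian features and typical $s$-sparse coefficients, the Lasso with standard tuning makes order $s$ selection errors, however large the sample. Under Byzantine attacks the same effect becomes an information barrier. Let $n$ be the local sample size and $\alpha$ the Byzantine fraction. When contamination dominates sampling error, the minimum signal required by protocols that aggregate gradients coordinate-wise has exact order $\min\{\alpha\sqrt s,1\}/\sqrt n$. The optimal order is $\alpha/\sqrt n$, and it is attained by applying an inverse Hessian before taking the median. With two classes there is no such gap.

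## 1 Introduction

The support of a softmax coefficient matrix records which feature matters for which class. Wang, Sun, Li and Li (2026) estimate this support when the data are spread over machines, some of which may report arbitrary gradients. Their method inserts a coordinate-wise trimmed mean or median into the surrogate likelihood of Jordan et al. (2019), with the $\ell_1$ penalty analyzed by Tian et al. (2023). Their support guarantee assumes incoherence of the full softmax Hessian, whose off-diagonal blocks couple the classes.

Incoherence is usually read as a limit on the correlation between features. With two classes it holds automatically when the features are independent and centered. Does this remain true with more classes? If not, can Byzantine machines exploit the coupling?

A small example suggests the answer. Take three classes with logits $ax_1$, $bx_2$ and $0$. The log-odds of the first class against the rest is $ax_1-\log(1+e^{bx_2})$. If $a$ is large, the likelihood is nearly flat in $a$, so a penalty shrinks $a$ much faster than $b$. This moves the boundary of the first class, and the fit compensates by giving that class a coefficient on $x_2$. A relevant feature is thus attributed to the wrong class.

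The role of incoherence for the Lasso goes back to Zhao and Yu (2006) and Wainwright (2009). Ravikumar et al. (2010) formulate it for logistic Hessians. Closest in spirit to our question, Bento and Montanari (2009) show that it fails in strongly coupled Ising models, where the covariates are dependent. Su et al. (2017) find false discoveries with independent Gaussian features, but these come from sample correlations when sparsity is proportional to sample size. The effect studied here is present in the population. Loh and Wainwright (2017) avoid incoherence through nonconvex penalties. Our Byzantine lower bound applies to that remedy as well.

In the Byzantine setting, Yin et al. (2018) analyze coordinate-wise aggregation. Support guarantees are known for $M$-estimation (Tu et al., 2023), multiclass discriminant analysis (Bao et al., 2022) and composite quantile regression (Wu and Shi, 2026). These are sufficient conditions. We know of no result that determines when softmax incoherence holds, or what signal strength coordinate-wise aggregation requires.

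We answer these questions in three steps. *First*, we classify the supports on which incoherence holds for all coefficient values. *Second*, we show that it fails for typical coefficients of bounded norm, find the exact growth of the incoherence parameter, and prove that selection errors follow. *Third*, we determine the minimum signal for support recovery under Byzantine attacks, for coordinate-wise protocols and for arbitrary ones. An algorithm that uses only gradient messages attains the smaller threshold without any incoherence condition.

Section 2 fixes the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

### Notations

Write $[n]=\{1,\dots,n\}$ and $q=K-1$. The entrywise $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of a matrix are $\|\cdot\|_{1,1}$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. Its largest absolute row sum is $|||\cdot|||_\infty$. The $j$th row of $M$ is $M_{j\cdot}$, and $E_{jk}$ is a matrix unit. Hessians act on $d\times q$ matrices and are indexed by pairs $(j,k)$. The standard normal distribution function is $\Phi$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $K$ and on $\kappa,B$ from Assumption A.

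**Definition 1** (Location rule). A location rule is a map $\operatorname{Agg}:\mathbb R^m\to\mathbb R$ that is symmetric in its arguments, nondecreasing in each, and satisfies $\operatorname{Agg}(b\mathbf 1\pm v)=b\pm\operatorname{Agg}(v)$ for all $b\in\mathbb R$.

Examples are the mean, every trimmed mean, and the median (averaging the two middle values when $m$ is even).

## 2 Problem Setup

Each of $m$ machines holds $n$ observations. All $N=mn$ observations are i.i.d. from the model

$$
\mathbb P(y=k\mid x)=p_k(x,\Theta^\star),\qquad p_k(x,\Theta)=\frac{e^{\langle\theta_k,x\rangle}}{\sum_{l\le K}e^{\langle\theta_l,x\rangle}},
$$

where $\Theta=(\theta_1,\dots,\theta_q)\in\mathbb R^{d\times q}$ and $\theta_K=0$. Put $p=(p_1,\dots,p_q)^\top$ and identify $y$ with its indicator vector in $\{0,1\}^q$. The average negative log-likelihood $\widehat L_\ell$ of machine $\ell$ has gradient $n^{-1}\sum_i x_i(p(x_i,\Theta)-y_i)^\top$.

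Machine 1 is the master and is honest. An attack chooses, independently of the data, at most $\alpha m$ other machines. Their messages may be arbitrary functions of all the data and all earlier messages.

With $A=\operatorname{diag}(p)-pp^\top$, define

$$
\Psi(\Theta)=\mathbb E\log\sum_{l\le K}e^{\langle\theta_l,x\rangle},\quad \mu(\Theta)=\nabla\Psi=\mathbb E[xp^\top],\quad H(\Theta)=\nabla^2\Psi=\mathbb E[A\otimes xx^\top],\quad \bar A(\Theta)=\mathbb EA .
$$

A star denotes evaluation at $\Theta^\star$, so $\mathbb E\nabla\widehat L_\ell(\Theta)=\mu(\Theta)-\mu^\star$. Let $S$ be the support of $\Theta^\star$, and let $\Theta^\star_{\min}$ be its smallest nonzero magnitude. The incoherence parameter is

$$
\iota(\Theta^\star)=|||H^\star_{S^cS}(H^\star_{SS})^{-1}|||_\infty ,
$$

taken to be zero if $S^c$ is empty. Condition (B1) of Wang et al. (2026) is $\iota(\Theta^\star)\le1-\gamma$ for some $\gamma>0$.

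**Definition 2** (Admissible estimator). Let $\mathcal R$ be a norm with dual norm $\mathcal R^*$. A matrix $\widehat\Theta$ is $\mathcal R$-admissible if, for some matrix $D$ and some $\lambda>0$,

$$
\widehat\Theta\in\operatorname*{argmin}_\Theta\big\{\widehat L_1(\Theta)-\langle D,\Theta\rangle+\lambda\mathcal R(\Theta)\big\},\qquad \lambda\ge2\mathcal R^*(\xi),\quad \xi:=\nabla\widehat L_1(\Theta^\star)-D .
$$

Both $D$ and $\lambda$ may depend on the data in any way. The bound on $\lambda$ is the standard requirement that the penalty dominate the noise. The centralized Lasso is the case $m=1$, $D=0$. The iterates of Wang et al. (2026) are $\ell_1$-admissible on the event used in their proofs.

## 3 Main Results

**Assumption A.**

- (A1) The coordinates of $x$ are independent, with mean zero, variance one and $\|x_j\|_{\psi_2}\le\kappa$.
- (A2) $\max_k\|\theta^\star_k\|_0\le s$ and $\max_k\|\theta^\star_k\|_2\le B$.

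### 3.1 Incoherence with independent features

Let $R\subseteq[d]$ and $Q\subseteq[q]$ be the sets of rows and columns that meet $S$. Call $S$ a *rectangle* if $S=R\times Q$.

**Theorem 1.** *Assume (A1), and fix $d$ and a nonempty $S$.*

*(a) If $S$ is a rectangle and $t=|Q|$, then every $\Theta^\star$ with support $S$ satisfies*

$$
\iota(\Theta^\star)=\frac{t}{K-t}\quad\text{if } t<K-1,\qquad \iota(\Theta^\star)=0\quad\text{if }t=K-1 .
$$

*(b) Suppose that $(j,k)\in(R\times Q)\setminus S$, and that each coordinate of $x$ has a bounded density that is continuous and positive at $0$. Let $\mathcal O$ be the set of matrices with support $S$ and any prescribed signs. Then $\sup_{\mathcal O}\iota=\infty$.*

*Moreover, for every norm $\mathcal R$ there is a nonempty open subset of $\mathcal O$ on which the following holds. For each $\Theta^\star$ there is $\lambda_0>0$ such that, with probability tending to one as $n\to\infty$, every $\mathcal R$-admissible estimator with $\lambda\le\lambda_0$ has $\widehat\Theta_{jk}\ne0$.*

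**Remark 1.** For these designs, incoherence holds for all coefficients on $S$ exactly when $S$ is a rectangle with $t<K/2$ or $t=K-1$. For $K=2$ every support qualifies. For $K\ge3$, a support is excluded as soon as two active classes use different sets of features. Part (b) covers the sparse group Lasso, SLOPE, and weighted Lassos whose fixed positive weights are chosen with knowledge of $S$.

### 3.2 Typical coefficients

Theorem 1(b) uses one large coefficient. We next show that failure is also typical at fixed signal strength. Let $S_1,\dots,S_q\subseteq[d]$ be disjoint sets of size $s$. Put $\theta^\star_k=r_ku_k$, where $u_k$ is uniform on the unit sphere of $\mathbb R^{S_k}$ and is drawn independently of the features.

**Theorem 2.** *Let $K\ge3$ and $x\sim N(0,I_d)$. For Lebesgue-almost every $r\in(0,\infty)^q$, and for all $r=t\mathbf 1$ with $t$ outside a discrete set, there are $c_1,c_2>0$ depending only on $K$ and $r$ such that the following hold as $s\to\infty$.*

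*(a) $\iota(\Theta^\star)/\sqrt{\log s}\to c_1$ in probability.*

*(b) If $s^3\log^4(nd)=o(n)$, then with probability tending to one every $\ell_1$-admissible estimator satisfies*

$$
|\operatorname{supp}(\widehat\Theta)\,\triangle\,S|\ge c_2s .
$$

**Remark 2.** Part (b) holds simultaneously for all admissible penalty levels, and it places no upper limit on $n$. Irrelevant features are never selected. A large penalty misses weak coefficients, while a small one attributes strong features to additional classes. The constant $c_1$ is given after (7). That formula also gives $\iota\asymp\sqrt s$ when each $u_k$ has half of its squared norm on one coordinate and the rest spread evenly. By Lemma 1, this is the largest order possible under Assumption A.

### 3.3 Support recovery under Byzantine attacks

A surrogate update aggregates the gradients and then, in effect, applies an inverse Hessian. Algorithm 1 reverses these operations. The order is immaterial for the mean, but it matters for the median.

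> **Algorithm 1: Median of preconditioned gradients**
>
> **Input:** a signal level $\vartheta$, a constant $c_0$ and a number of iterations $T$.
>
> 1. Collect the gradients at $\Theta=0$, and let $-\widehat\mu$ be their coordinate-wise median. Set $\widehat R=\{j:\|\widehat\mu_{j\cdot}\|_2>c_0\vartheta\}$. From now on, restrict all parameters and gradients to the rows in $\widehat R$.
> 2. The master computes the minimizer $\Theta_0$ of $\widehat L_1$ and sets $\widehat H=\nabla^2\widehat L_1(\Theta_0)$.
> 3. For $t=0,\dots,T-1$, collect the reported gradients $G_\ell$ at $\Theta_t$ and set $\Theta_{t+1}=\Theta_t-\operatorname{median}_{\ell\in[m]}\{\widehat H^{-1}G_\ell\}$.
>
> **Output:** $\Theta_T$, with entries of magnitude at most $\vartheta/2$ set to zero. If step 2 gives no minimizer with invertible Hessian, output $0$.

The ingredients are familiar. Step 1 is marginal screening (Fan and Song, 2010), and robust aggregation of Newton directions appears in Ghosh et al. (2020). For $\delta\in(0,1/2)$, put

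$$
\rho=\frac{\alpha}{\sqrt n}+\sqrt{\frac{\log(d/\delta)}{N}}+\frac1n .
$$

**Theorem 3.** *Under Assumption A there are constants $c_0,C_0,C$ with the following property. Suppose that $\alpha\le1/4$, $n\ge C_0s^2$, $m\ge C_0\log(d/\delta)$, $T\ge\log_2n$ and $\Theta^\star_{\min}\ge\vartheta\ge C_0\rho$. Then, under every attack and with probability at least $1-\delta-C/n$,*

$$
\|\Theta_T-\Theta^\star\|_{\max}\le C\rho ,
$$

*and the output of Algorithm 1 has the support and signs of $\Theta^\star$.*

**Remark 3.** Theorem 2′ of Wang et al. (2026) requires incoherence and a minimum signal of order

$$
\gamma^{-1}\,|||(H^\star_{SS})^{-1}|||_\infty\Big(\sqrt{\log(Kd)/N}+\alpha\sqrt{\log(Kd)/n}\Big).
$$

For independent features, Theorem 3 removes the incoherence condition, the matrix norm and the logarithm in the Byzantine term. It has the usual additional $1/n$ term of the median.

One might hope to keep the original aggregation and repair the estimator by thresholding or debiasing. To examine this, call a $T$-round protocol *coordinate-wise* if it has the following form. In each round the master chooses any point $\Theta$ and any location rule. It learns only the result of applying that rule to each coordinate of the reported gradients at $\Theta$. Its choices and its output may depend arbitrarily on its own sample, the earlier results and independent randomness. This class contains the algorithm of Wang et al. (2026) with local initialization, under any penalty and any post-processing at the master.

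Say that a protocol *succeeds at level $\vartheta$* if it outputs $S$ with probability at least $3/4$, under every attack, whenever $\Theta^\star$ satisfies (A2) and $\Theta^\star_{\min}\ge\vartheta$. Protocols may know the law of $x$ and the values of $s,B,\alpha,\vartheta$. Let $\vartheta_{\rm cw}$ be the infimum of the levels at which some $T$-round coordinate-wise protocol succeeds. Let $\vartheta_{\rm opt}$ be the infimum for protocols with unrestricted communication.

**Theorem 4.** *Let $x\sim N(0,I_d)$, $2\le s\le d$ and $T\ge1$. For a sufficiently large constant $C_0$, suppose that $n\ge C_0s^2$ and*

$$
C_0\Big(\sqrt{\frac{\log(dT)}m}+\frac1{\sqrt n}\Big)\le\alpha\le\frac14 .\tag{1}
$$

*Then*

$$
\vartheta_{\rm opt}\asymp\frac\alpha{\sqrt n},\qquad
\vartheta_{\rm cw}\asymp\begin{cases}\alpha/\sqrt n,&K=2,\\ \min\{\alpha\sqrt s,\,1\}/\sqrt n,&K\ge3.\end{cases}
$$

**Remark 4.** The lower bound for $K\ge3$ uses two models with different supports. One has an extra coefficient of size $\vartheta$, yet their population gradients differ everywhere by only $O(\vartheta/\sqrt s)$ in each coordinate. The Byzantine machines can erase this difference. Once $\alpha\ge s^{-1/2}$, the threshold is of order $n^{-1/2}$, the standard error on a single machine, no matter how many machines take part.

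## 4 Discussion

With three or more classes, incoherence restricts the coefficients even when the features are independent. Finding the relevant features remains easy, since one round of screening does it. The difficulty lies in assigning them to classes. Under Byzantine attacks, coordinate-wise aggregation discards information needed for this assignment, and no later computation can restore it.

Some questions remain open. We have not tracked the dependence of the constants on $K$. Theorems 2 and 4 use Gaussian rotation invariance. Theorem 4 does not cover values of $\alpha$ below (1), where sampling error competes with contamination. Finally, Algorithm 1 uses independence in its screening step, so correlated features would need a different first stage.

## A Appendix

Throughout, $\Delta=\widehat\Theta-\Theta^\star$. For an admissible estimator, convexity and optimality give

$$
\mathcal R(\widehat\Theta)\le\mathcal R(\Theta^\star)+\tfrac12\mathcal R(\Delta),\qquad\text{and hence}\qquad\mathcal R(\widehat\Theta)\le3\mathcal R(\Theta^\star).\tag{2}
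$$

The stationarity condition is

$$
\nabla\widehat L_1(\widehat\Theta)-\nabla\widehat L_1(\Theta^\star)=-\xi-\lambda Z,\qquad\mathcal R^*(Z)\le1,\quad\langle Z,\widehat\Theta\rangle=\mathcal R(\widehat\Theta).\tag{3}
$$

### A.1 Proof of Theorem 1

**(a)** If $j\notin R$, then $x_j$ is centered and independent of $(A,x_R)$. The rows $(j,l)$ of $H^\star_{S^cS}$ therefore vanish. This settles the case $t=q$.

Now let $j\in R$ and $l\in[q]\setminus Q$. The $K-t$ classes outside $Q$ have equal probabilities, so $(K-t)p_l=1-\sum_{k\in Q}p_k$. For $a\in Q$ this gives

$$
A_{la}=-p_lp_a=-\frac1{K-t}\sum_{k\in Q}A_{ka}.
$$

Thus row $(j,l)$ of $H^\star_{S^cS}$ is $-(K-t)^{-1}$ times the sum of the $t$ rows $(j,k)$, $k\in Q$, of $H^\star_{SS}$. The formula follows.

**(b)** Choose $i,l$ with $(i,k),(j,l)\in S$. Then $i\ne j$ and $l\ne k$. Replacing $x_i$ by $-x_i$ if needed, assume that the prescribed sign at $(i,k)$ is positive. Let $b=\pm1$ be the prescribed sign at $(j,l)$.

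The matrix $\Theta_a=aE_{ik}+bE_{jl}$ lies in the closure of $\mathcal O$. By Lemma 2, both $\Theta_a/a$ and $H(\Theta_a)^{-1}E_{jk}/(c_*a^2)$ converge to $E_{ik}$ as $a\to\infty$. By continuity, for each $\epsilon\in(0,1)$ there is therefore a nonempty open set of $\Theta^\star\in\mathcal O$ on which

$$
\mathcal R(V-\Theta^\star)<\epsilon\,\mathcal R(\Theta^\star),\qquad V:=t_0(H^\star)^{-1}E_{jk},\tag{4}
$$

for a scalar $t_0\neq0$.

First take $\mathcal R=\|\cdot\|_{1,1}$. Let $U$ vanish on $S^c$, with $U_S=(H^\star_{SS})^{-1}\operatorname{sign}(\Theta^\star_S)$, and put $Y=H^\star U$. Then $\langle V,Y\rangle=t_0U_{jk}=0$, whereas $\langle\Theta^\star,Y\rangle=\|\Theta^\star\|_{1,1}$. By (4), $\|Y\|_{\max}>1/\epsilon$. The entries of $Y$ on $S$ are $\pm1$, so $\iota(\Theta^\star)>1/\epsilon$.

For a general norm take $\epsilon=1/8$. Constants may now depend on $\Theta^\star$, $d$ and $\mathcal R$. On the compact ball in (2), $\nabla^2\widehat L_1$ converges uniformly in probability to $H$, which is uniformly positive definite there. Hence (3) gives $\|\Delta\|_F\le C\lambda$, and then

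$$
H^\star\Delta/\lambda=-(Z+\xi/\lambda)+O(\lambda)+o_{\mathbb P}(1),
$$

uniformly over admissible estimators. We have $\mathcal R^*(Z+\xi/\lambda)\le3/2$ and $\langle\Theta^\star,Z+\xi/\lambda\rangle\ge\mathcal R(\Theta^\star)/2-O(\lambda)$. Pairing with $V$ and using (4) yields

$$
t_0\widehat\Theta_{jk}/\lambda\le-\big(\tfrac12-\tfrac3{16}\big)\mathcal R(\Theta^\star)+O(\lambda)+o_{\mathbb P}(1).
$$

For small $\lambda_0$, the right side is negative for all $\lambda\le\lambda_0$ with probability tending to one. ∎

### A.2 Technical lemmas

**Lemma 1** (Curvature). *Assume (A1). If $\|\Theta\|_F\le b$, the eigenvalues of $H(\Theta)$ and $\bar A(\Theta)$ lie in $[c,1]$, where $c>0$ depends only on $K,\kappa,b$. The map $\mu$ is $1$-Lipschitz in Frobenius norm, and the first two derivatives of $\bar A$ are bounded by $C$. Under (A2), every matrix $U$ satisfies*

$$
\langle\mu(\Theta^\star+U)-\mu^\star,U\rangle\ge c\min\{\|U\|_F,\|U\|_F^2\}.\tag{5}
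$$

*Proof.* Let $\|V\|_F=1$. Then $\mathbb E\|V^\top x\|_2^2=1$ and $\mathbb E\|V^\top x\|_2^4\le C$. The upper bounds follow because $A\preceq I$ and the derivatives of $A$ in the logits are bounded.

On the event $\mathcal G=\{\|\Theta^\top x\|_2\le M\}$ we have $A\succeq c(M)I$. Also $\mathbb P(\mathcal G^c)\le b^2/M^2$, so $\mathbb E[\|V^\top x\|_2^2\mathbf 1_{\mathcal G^c}]\le Cb/M$. Taking $M$ large gives the lower bounds.

For $\|U\|_F\le1$, (5) follows by integrating $H$. For larger $U$ it follows from monotonicity of the derivative of $\Psi$ along the ray. ∎

**Lemma 2** (One dominant coefficient). *Assume the design conditions of Theorem 1(b). Let $i\ne j$, $k\ne l$, $b\ne0$ and $\Theta_a=aE_{ik}+bE_{jl}$. For every index set $J$ containing $(i,k)$ and $(j,k)$, there is $c_*\ne0$ such that*

$$
a^{-2}\,[H(\Theta_a)_{JJ}]^{-1}E_{jk}\longrightarrow c_*E_{ik}\qquad(a\to\infty).
$$

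*Proof.* Let $\sigma$ be the logistic function and put $h(t)=\log(K-2+e^{bt})$. Then $p_k=\sigma(ax_i-h(x_j))$. For $k'\ne k$ we have $p_{k'}=(1-p_k)\pi_{k'}(x_j)$, where the $\pi_{k'}$, $k'\in[K]\setminus\{k\}$, are positive and sum to one.

Let $D_a$ be diagonal, with entry $a^{3/2}$ at $(i,k)$, entry $a^{1/2}$ at the other indices of class $k$, and entry $1$ elsewhere. Let $v$ be $x$ with its $i$th coordinate replaced by $u=ax_i$, and let $f$ be the density of $x_i$. We find the limit of $D_aH(\Theta_a)D_a$ block by block.

By a change of variables and dominated convergence, the block of class $k$ is

$$
a\,\mathbb E[p_k(1-p_k)vv^\top]=\mathbb E\int f(u/a)\,\sigma'(u-h(x_j))\,vv^\top du\longrightarrow f(0)\,\mathbb E[\tilde v\tilde v^\top].
$$

Here $\tilde v$ is $x$ with its $i$th coordinate replaced by $h(x_j)+\varepsilon$, and $\varepsilon$ is an independent standard logistic variable. This limit is positive definite. Its entries between $\{i,j\}$ and the other coordinates vanish. Its $(i,j)$ entry is $f(0)\mathbb E[x_jh(x_j)]$, which is nonzero because $x_j$ is centered and $h$ is strictly monotone.

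For $a\ge1$, each entry between class $k$ and another class has magnitude at most $a^{1/2}\mathbb E[p_k(1-p_k)\|v\|_2^2]=O(a^{-1/2})$.

The block of the remaining classes converges to

$$
\mathbb E\big[\mathbf 1\{x_i<0\}(\operatorname{diag}\pi-\pi\pi^\top)\otimes xx^\top\big],\qquad\pi=(\pi_{k'})_{k'\in[q]\setminus\{k\}}.
$$

It is positive definite because $\pi_K>0$ and $x$ has a density.

Thus $(D_aHD_a)_{JJ}$ converges to a positive definite matrix $M$ with $c_*:=(M^{-1})_{(i,k),(j,k)}\ne0$. Restricting $D_a$ to $J$, we get $(H_{JJ})^{-1}=D_a(M^{-1}+o(1))D_a$. In column $(j,k)$ of this matrix, the entry at $(i,k)$ is $a^2(c_*+o(1))$, and all other entries are $O(a)$. ∎

For $x\sim N(0,I_d)$, Gaussian integration by parts gives the multiclass form of the identity of Brillinger (1982):

$$
\mu(\Theta)=\Theta\bar A(\Theta).\tag{6}
$$

Moreover, $\bar A$ depends only on $\Theta^\top\Theta$. For distinct $k,l\in[q]$, define the ratio

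$$
\chi_{kl}(\Theta)=\frac{\mathbb E[p_kp_l]}{\mathbb E[p_kp_K]}=\frac{-\bar A_{kl}}{\sum_{a\le q}\bar A_{ka}} .
$$

When the columns of $\Theta$ are orthogonal with norms $r=(r_1,\dots,r_q)$, write $\bar A(r)$ and $\chi_{kl}(r)$. Put $g_l(r)=\sum_{k\in[q]\setminus\{l\}}\chi_{kl}(r)$.

**Lemma 3** (The ratios detect shrinkage). *For $K\ge3$, the Jacobian of $g=(g_1,\dots,g_q)$ is invertible for almost every $r\in(0,\infty)^q$, and for all $r=t\mathbf 1$ with $t$ outside a discrete set.*

*Proof.* Let $z\sim N(0,\operatorname{diag}v)$, where $v_a=r_a^2$. For any $f$ of polynomial growth, $\mathbb Ef(z)$ is real analytic in $v\in(0,\infty)^q$. Indeed, the integral against the Gaussian density extends locally to complex $v$ by dominated convergence. The Jacobian determinant is therefore analytic. It suffices to show that it is nonzero at $v=t\mathbf 1$ for small $t>0$.

View $f=p_k(p_l-p_K)$ as a function of the logits $z$. Then $\chi_{kl}-1=\mathbb Ef/\mathbb E[p_kp_K]$, and the denominator equals $K^{-2}$ at $v=0$. By the heat equation $\partial_{v_a}\mathbb Ef=\frac12\mathbb E\partial_a^2f$, both expectations are smooth up to $v=0$. Derivatives of $f$ at $0$ that do not involve $z_l$ vanish. The others can be read from

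$$
f(z)=\int_0^\infty we^{-w}\,e^{z_k}(e^{z_l}-1)\prod_{a\le q}e^{-we^{z_a}}\,dw .
$$

Let $G$ have density $K^2we^{-Kw}$, so that $\mathbb EG^j=(j+1)!/K^j$. Then $K^2\partial_l^2f(0)=\mathbb E(1-2G)=1-4/K$. The Jacobian in $v$ at $0$ is thus $\frac12(q-1)(1-4/K)I$, which is invertible unless $K=4$.

For $K=4$, let $a$ be the third index in $[3]$. Then

$$
\begin{aligned}
16\,\partial_l^4f(0)&=\mathbb E(1-14G+18G^2-4G^3)=-\tfrac34,\\
16\,\partial_l^2\partial_k^2f(0)&=\mathbb E[(1-2G)(1-3G+G^2)]=\tfrac38,\\
16\,\partial_l^2\partial_a^2f(0)&=\mathbb E[(1-2G)(G^2-G)]=-\tfrac18 .
\end{aligned}
$$

The second-order Taylor polynomial of $\chi_{kl}$ is therefore $1+v_l(3v_k-3v_l-v_a)/32$, and that of $g_l$ is $2+v_l(v_k+v_a-3v_l)/16$. At $v=t\mathbf 1$ the Jacobian is $\frac t{16}(\mathbf 1\mathbf 1^\top-5I)+O(t^2)$. It is invertible for small $t>0$. ∎

**Lemma 4** (Population form of stationarity). *Under Assumption A, let $s^3\log^4(nd)=o(n)$. With probability tending to one, every $\ell_1$-admissible estimator satisfies $\mu(\widehat\Theta)=\mu^\star-\lambda W$ for a matrix $W$ with*

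$$
\|W\|_{\max}\le2,\qquad W_{jk}\widehat\Theta_{jk}\ge\tfrac14|\widehat\Theta_{jk}|\quad\text{for all }j,k.
$$

*Proof.* Let $\omega$ be the supremum of $\|\nabla^2\widehat L_1(\Theta)-H(\Theta)\|_{\max}$ over $\|\Theta\|_{1,1}\le3qB\sqrt s$. We use the contraction inequality of Maurer (2016): for $L$-Lipschitz functions $h_i:\mathbb R^q\to\mathbb R$ and independent random signs,

$$
\mathbb E\sup_\Theta\sum_i\epsilon_ih_i(\Theta^\top x_i)\le\sqrt2L\,\mathbb E\sup_\Theta\sum_{i,k}\epsilon_{ik}\langle\theta_k,x_i\rangle .
$$

Symmetrize, condition on the features, and put $M_x=1+\max_i\|x_i\|_\infty$. Each Hessian entry has $L\le CM_x^2$. After separating the value at $\Theta=0$, its symmetrized supremum has mean at most $CM_x^3\sqrt{s\log(2d)/n}$. Changing one sign changes this supremum by at most $2M_x^2/n$. By bounded differences, taking the maximum over all entries adds at most $CM_x^2\sqrt{\log(2d)/n}$ to the mean. Since $\mathbb EM_x^3\le C\log^{3/2}(nd)$, we obtain $\mathbb E\omega\le C\sqrt{s/n}\log^2(nd)$. Hence $s\omega=o_{\mathbb P}(1)$.

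By (2) and (3), the required identity holds with $W=Z+(\xi+e)/\lambda$, where $\|e\|_{\max}\le\omega\|\Delta\|_{1,1}$. Inequality (2) also gives $\|\Delta\|_{1,1}\le4\|\Delta_S\|_{1,1}$ and $\|\Delta\|_{1,1}\le4\|\Theta^\star\|_{1,1}$. Thus $\|\Delta\|_{1,1}\le C\sqrt s\,z$, where $z=\min\{\|\Delta\|_F,1\}$. By (5),

$$
cz^2\le\tfrac32\lambda\|\Delta\|_{1,1}+\omega\|\Delta\|_{1,1}^2\le C\lambda\sqrt s\,z+Cs\omega z^2 .
$$

When $s\omega$ is small, it follows that $\|\Delta\|_{1,1}\le Cs\lambda$ and $\|e\|_{\max}\le\lambda/4$. Then $\|W-Z\|_{\max}\le3/4$, which gives both claims. ∎

The next lemma is the normal approximation argument of Yin et al. (2018) and Minsker (2019).

**Lemma 5** (Medians). *Let $X_2,\dots,X_m$ be i.i.d. Suppose each is an average of $n$ i.i.d. centered variables with variance at least $c$ and third absolute moment at most $C$. For $u\ge1$, with probability at least $1-2e^{-u}$, the empirical distribution function of the standardized $X_\ell$ is uniformly within $\varepsilon=C'(n^{-1/2}+\sqrt{u/m})$ of $\Phi$.*

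*On this event, suppose that $Y_1,\dots,Y_m$ satisfy $|Y_\ell-X_\ell|\le\eta$ for all but $\alpha'm$ indices $\ell\ge2$, and that $\alpha'+\varepsilon+2/m\le0.4$. Then*

$$
|\operatorname{median}(Y)|\le\eta+C''(\alpha'+\varepsilon)/\sqrt n .
$$

*Proof.* The first claim combines the Berry–Esseen and Dvoretzky–Kiefer–Wolfowitz inequalities. For the second, choose $z$ with $\Phi(z)=\frac12+\alpha'+\varepsilon+2/m$, so that $z\le C(\alpha'+\varepsilon)$. At least $(m-1)(\Phi(z)-\varepsilon)-\alpha'm\ge m/2+1$ of the $Y_\ell$ are at most $\eta+z\sqrt{\operatorname{Var}X_2}$. The lower bound is symmetric. ∎

The last lemma quantifies the idea of hiding an attack within the spread of the honest reports (Baruch et al., 2019).

**Lemma 6** (Steering a location rule). *Let $h=m-\lfloor\alpha m\rfloor<m$. Suppose the empirical distribution function of $(X_\ell-b)/\sigma$, $\ell\in[h]$, is uniformly within $\alpha/4$ of $\Phi$. For any location rule, the other $m-h$ inputs can be chosen to produce any output in $[b-\alpha\sigma/2,\,b+\alpha\sigma/2]$.*

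*Proof.* Rescaling a location rule gives a location rule, so assume $b=0$ and $\sigma=1$. Give the other inputs a large common value $v$, and sort all inputs as $Y_1\le\dots\le Y_m$. If $i$ and $m+1-i$ are both at most $h$, then

$$
\Phi(Y_i)-\Phi(-Y_{m+1-i})\ge\frac{m+1}h-1-\frac\alpha2\ge\frac\alpha2 .
$$

Since $\Phi'\le1/2$, this gives $Y_i+Y_{m+1-i}\ge\alpha$. For the remaining $i$, the same inequality holds once $v$ is large. Definition 1 now yields

$$
\operatorname{Agg}(Y)\ge\operatorname{Agg}(\alpha\mathbf 1-Y)=\alpha-\operatorname{Agg}(Y).
$$

So the output is at least $\alpha/2$. Likewise it is at most $-\alpha/2$ when $v$ is very negative. Monotonicity and translation equivariance make the output $1$-Lipschitz in $v$, so it takes every intermediate value. ∎

### A.3 Proof of Theorem 2

Fix $r$ at which the Jacobian in Lemma 3 is invertible. Constants may depend on $r$. For $j\in S_k$ put $\zeta_j=\sqrt s\,u_{k,j}$. Write $u_k$ as a normalized Gaussian vector. Then, in probability, the empirical law of $(\zeta_j)_{j\in S_k}$ and its first four absolute moments converge to those of $N(0,1)$. Also $\max_{j\in S_k}|\zeta_j|/\sqrt{2\log s}\to1$.

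**(a)** Consider matrices supported on $S$ near $\Theta^\star$, with columns again written as $r_ku_k$. By (6), for $j\in S_k$ and $l\ne k$,

$$
\mu_{jk}=\nu_ku_{k,j},\qquad\mu_{jl}=-P_{kl}\,\mu_{jk},\qquad\text{where }\ \nu_k=r_k\bar A_{kk}(r),\quad P_{kl}=-\frac{\bar A_{kl}(r)}{\bar A_{kk}(r)}\in(0,1).
$$

Rows of $\mu$ outside $R$ vanish. The map $r\mapsto\nu$ is the gradient of $r\mapsto\Psi(\sum_kr_kE_{kk})$, whose Hessian is positive definite. We may therefore regard $P$ locally as a function of $\nu$.

By the chain rule, $H^\star_{S^cS}(H^\star_{SS})^{-1}$ is the Jacobian of $\mu_{S^c}$ as a function of $\mu_S$. Since $\nu_a=\|(\mu_{ia})_{i\in S_a}\|_2$, its entry in row $(j,l)$ and column $(i,a)$ is

$$
-P_{kl}\mathbf 1\{i=j\}-\nu_ku_{k,j}\frac{\partial P_{kl}}{\partial\nu_a}u_{a,i}.
$$

Consequently,

$$
\Big|\,\iota(\Theta^\star)-\max_{k\ne l}\ \nu_k\|u_k\|_\infty\sum_a\Big|\frac{\partial P_{kl}}{\partial\nu_a}\Big|\,\|u_a\|_1\Big|\le1 .\tag{7}
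$$

This proves (a) with $c_1=2\pi^{-1/2}\max_{k\ne l}\nu_k\|\nabla_\nu P_{kl}\|_1$. To see that $c_1>0$, note that $\chi_{kl}=P_{kl}/(1-\sum_{a\in[q]\setminus\{k\}}P_{ka})$. If all these gradients vanished, so would the Jacobian of $g$.

**(b)** Work on the event of Lemma 4. Put $\widehat A=\bar A(\widehat\Theta)$ and $\tau=\lambda\sqrt s$. We will choose a large constant $M$ and then a small constant $\epsilon$. The constants $c,C$ below depend on neither. By (6),

$$
\widehat\Theta_{j\cdot}\widehat A=\Theta^\star_{j\cdot}\bar A^\star-\lambda W_{j\cdot}\qquad(j\in[d]).\tag{8}
$$

**Step 1: A large penalty misses many entries.** Take the inner product of (8) with $\widehat\Theta_{j\cdot}$. Since $\widehat A\succeq0$ and $\|\bar A^\star\|_{\max}\le1/4$,

$$
0\le\tfrac14\big(\|\Theta^\star_{j\cdot}\|_1-\lambda\big)\|\widehat\Theta_{j\cdot}\|_1 .
$$

So $\widehat\Theta_{j\cdot}=0$ whenever $\|\Theta^\star_{j\cdot}\|_1<\lambda$, and in particular for $j\notin R$. If $\tau\ge\epsilon$, every $j\in S_1$ with $r_1|\zeta_j|<\epsilon$ is missed. These indices form a positive limiting fraction of $S_1$.

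It remains to rule out an estimator with $\tau<\epsilon$ and at most $\epsilon s$ selection errors. Suppose that one exists.

**Step 2: Its false entries have small total size.** As $\Delta$ is supported on $q^2s$ entries, (5) gives $\|\Delta\|_F\le C\tau$ for small $\epsilon$. Lemma 1 then gives $\|\widehat A-\bar A^\star\|_F\le C\tau$ and $\widehat A\succeq cI$. Rewrite (8) as

$$
\Delta_{j\cdot}\widehat A=\Theta^\star_{j\cdot}(\bar A^\star-\widehat A)-\lambda W_{j\cdot}.
$$

It follows that $\|\Delta_{j\cdot}\|_2\le C\lambda(1+|\zeta_j|)$ for $j\in R$. Let $\Theta'$ agree with $\widehat\Theta$ on $S$ and vanish elsewhere. At most $\epsilon s$ rows contain false entries, and $\sum_j\zeta_j^4\le Cs$. By Cauchy–Schwarz,

$$
\|\widehat\Theta-\Theta'\|_F\le C\epsilon^{1/4}\tau.\tag{9}
$$

**Step 3: Shrinkage changes one of the ratios.** The columns of $\Theta'$ are orthogonal. Let $r'$ be their norms, so that $\|r'-r\|_2\le C\tau$. We have $\|\widehat\Theta\|_{1,1}\ge\|\Theta^\star\|_{1,1}-C\tau\sqrt s\ge c\sqrt s$. Lemma 4 therefore gives

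$$
\langle\mu(\widehat\Theta)-\mu^\star,\widehat\Theta\rangle\le-\tfrac\lambda4\|\widehat\Theta\|_{1,1}\le-c\tau .
$$

On the other hand, the formulas in part (a) and Cauchy–Schwarz give

$$
\langle\mu(\Theta')-\mu^\star,\Theta'\rangle\ge\sum_kr'_k\big(\nu_k(r')-\nu_k(r)\big)\ge-C\|r'-r\|_2 .
$$

By (9), the two left sides differ by at most $C\epsilon^{1/4}\tau$. Hence $\|r'-r\|_2\ge c\tau$ for small $\epsilon$. Since the Jacobian of $g$ is invertible at $r$, we get $\|g(r')-g(r)\|_2\ge c\tau$. Each $\chi_{kl}$ is Lipschitz near $\Theta^\star$ by Lemma 1. Using (9) again, we find $k\ne l$ with

$$
|\chi_{kl}(\widehat\Theta)-\chi_{kl}(\Theta^\star)|\ge c\tau.\tag{10}
$$

**Step 4: A correctly selected strong feature fixes that ratio.** Suppose that $j\in S_k$ has $|\zeta_j|\ge M$, and that row $j$ of $\widehat\Theta$ has support exactly $\{k\}$. By (8), $\widehat A_{k\cdot}$ is a nonzero multiple of

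$$
\bar A^\star_{k\cdot}-\lambda W_{j\cdot}/\Theta^\star_{jk}.
$$

The second term has norm at most $C\tau/M$. The ratio $\chi_{kl}$ depends only on the direction of row $k$. Thus $|\chi_{kl}(\widehat\Theta)-\chi_{kl}(\Theta^\star)|\le C\tau/M$, which contradicts (10) when $M$ is large.

Every $j\in S_k$ with $|\zeta_j|\ge M$ therefore carries a selection error. With probability tending to one, each $S_k$ contains at least $(1-\Phi(M))s$ such indices. Choosing $\epsilon<1-\Phi(M)$ gives the required contradiction. ∎

### A.4 Proof of Theorem 3

**Step 1: Screening.** Independence gives $\mu(\Theta)_{j\cdot}=0$ whenever $\Theta_{j\cdot}=0$. For $j\in R$, let $\Theta^{(j)}$ be $\Theta^\star$ with row $j$ set to zero. By Lemma 1,

$$
\langle\mu^\star_{j\cdot},\Theta^\star_{j\cdot}\rangle=\langle\mu^\star-\mu(\Theta^{(j)}),\Theta^\star-\Theta^{(j)}\rangle\ge c\|\Theta^\star_{j\cdot}\|_2^2 .
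$$

So $\|\mu^\star_{j\cdot}\|_2\ge2c_0\vartheta$, with $c_0=c/2$.

At any fixed $\Theta$, the variable $x_j(p_k(x,\Theta)-y_k)$ has bounded third moment. Conditioning on $x$ shows that

$$
\operatorname{Var}\big(x_j(p_k(x,\Theta)-y_k)\big)\ge H^\star_{(j,k),(j,k)}\ge c.\tag{11}
$$

Since $\mu(0)=0$, Lemma 5 and a union bound give $\|\widehat\mu-\mu^\star\|_{\max}\le C\rho$ with probability at least $1-\delta/3$. On this event $\widehat R=R$. From now on all objects are restricted to the deterministic row set $R$, which has size at most $qs$.

**Step 2: Local Hessians.** Put $b_n=\sqrt{(s+\log n)/n}$. The condition $n\ge C_0s^2$ makes $\sqrt s\,b_n$ as small as we wish. Call machine $\ell$ *regular* if its sample satisfies

$$
\|\nabla\widehat L_\ell(\Theta^\star)\|_F\le Cb_n,\qquad\|\nabla^2\widehat L_\ell(\Theta)-H^\star\|_{\rm op}\le C\big(b_n+\|\Theta-\Theta^\star\|_F\big)\quad\text{for all }\Theta.\tag{12}
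$$

We claim that this has probability at least $1-C/n$. The bounds at $\Theta^\star$ follow from Bernstein's inequality and a $1/4$-net of the unit sphere, which has $e^{O(s)}$ points.

By Hölder's inequality, the Lipschitz constant of $\nabla^2\widehat L_\ell$ is at most $Cn^{-1}\sup_{\|v\|_2=1}\|Xv\|_3^3$, where $X$ is the $n\times|R|$ design matrix. For fixed $v$, the magnitudes of the entries of $Xv$ are independent and stochastically dominated by $C(1+|N(0,1)|)$. Gaussian concentration gives $\|Xv\|_3\le C(n^{1/3}+\sqrt u)$ with probability at least $1-e^{-u}$. A net and $u=C(s+\log n)$ then bound the Lipschitz constant by $C$. This proves the claim.

By Hoeffding's inequality, with probability at least $1-\delta/3$ the fraction of irregular machines is at most $C/n+C\sqrt{\log(d/\delta)/m}$. Assume also that the master is regular. By (12), $\widehat L_1$ is strongly convex on a ball of constant radius about $\Theta^\star$. Hence $\Theta_0$ exists, $\|\Theta_0-\Theta^\star\|_F\le Cb_n$, and $\|\widehat H-H^\star\|_{\rm op}\le Cb_n$.

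**Step 3: Contraction.** Let $\Delta_t=\Theta_t-\Theta^\star$. For an honest regular machine, (12) gives

$$
\Delta_t-\widehat H^{-1}G_\ell=-\widehat H^{-1}\nabla\widehat L_\ell(\Theta^\star)+e_{\ell,t},\qquad\|e_{\ell,t}\|_F\le C(b_n+\|\Delta_t\|_F)\|\Delta_t\|_F .
$$

Condition on the master's sample. For $\ell\ge2$, the first term on the right is an average of $n$ i.i.d. centered matrices with covariance $\widehat H^{-1}H^\star\widehat H^{-1}$. Each of its coordinates satisfies the hypotheses of Lemma 5. This term depends neither on $t$ nor on the attack. So on a single event of probability at least $1-\delta/3$, for all $t$,

$$
\|\Delta_{t+1}\|_{\max}\le C\rho+C(b_n+\|\Delta_t\|_F)\|\Delta_t\|_F .
$$

We have $\|\Delta_t\|_F\le q\sqrt s\|\Delta_t\|_{\max}$ and $\sqrt s\rho\le Cb_n$. Since $\sqrt s\,b_n$ is small, induction gives $\|\Delta_t\|_F\le C'b_n$ for all $t$. The recursion then becomes

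$$
\|\Delta_{t+1}\|_{\max}\le C\rho+\tfrac12\|\Delta_t\|_{\max}.
$$

As $2^{-T}\le1/n\le\rho$, we conclude that $\|\Delta_T\|_{\max}\le C\rho<\vartheta/2$. Thresholding recovers the support and the signs. ∎

### A.5 Proof of Theorem 4

**Step 1: Upper bounds.** Take $\delta=1/20$. By (1), $\rho\asymp\alpha/\sqrt n$, so Theorem 3 gives the upper bound on $\vartheta_{\rm opt}$. For $K=2$, the screening step is a one-round coordinate-wise protocol that already finds $S$.

For $K\ge3$, perform the same round and restrict to the rows $R$. We give two estimators, each to be thresholded at $\vartheta/2$.

The first minimizes $\Psi(\Theta)-\langle\widehat\mu,\Theta\rangle$ over $\|\Theta\|_F\le B\sqrt q$. By strong convexity, its Frobenius error is at most $C\sqrt s\rho\le C\alpha\sqrt{s/n}$.

The second is $\widehat\mu\,\bar A(\Theta_0)^{-1}$, where $\Theta_0$ is the master's estimator from Algorithm 1. By (12),

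$$
\big\|\Theta_0-\Theta^\star+(H^\star)^{-1}\nabla\widehat L_1(\Theta^\star)\big\|_F\le Cb_n^2\le C/\sqrt n .
$$

Expand $\bar A$ at $\Theta^\star$ using Lemma 1. Up to $O(b_n^2)$, each of the $q^2$ entries of $\bar A(\Theta_0)-\bar A^\star$ is a fixed bounded linear functional of $\nabla\widehat L_1(\Theta^\star)$. Such a functional is centered and has variance $O(1/n)$. By Chebyshev's inequality, $\|\bar A(\Theta_0)-\bar A^\star\|_F\le C/\sqrt n$ outside a further event of probability $1/20$. Since $\mu^\star=\Theta^\star\bar A^\star$, the entrywise error of the second estimator is at most $C(\rho+n^{-1/2})\le C/\sqrt n$.

Using the estimator with the smaller bound proves the upper bound on $\vartheta_{\rm cw}$.

**Step 2: A lower bound for all protocols.** Because $H\preceq I$, the Kullback–Leibler divergence between local samples from $\Theta$ and $\Theta'$ is at most $n\|\Theta-\Theta'\|_F^2/2$. By Pinsker's inequality,

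$$
\operatorname{TV}(P_\Theta^{\otimes n},P_{\Theta'}^{\otimes n})\le\tfrac12\sqrt n\,\|\Theta-\Theta'\|_F.\tag{13}
$$

We apply the standard contamination argument (Chen et al., 2018; Yin et al., 2018) to the parameters $0$ and $\vartheta E_{11}$, with $\vartheta=\alpha/\sqrt n$. Their local laws $P_0,P_1$ are within $\epsilon=\alpha/2$ in total variation. Hence there are laws $Q_0,Q_1$ with

$$
(1-\epsilon)P_0+\epsilon Q_0=(1-\epsilon)P_1+\epsilon Q_1 .
$$

Corrupt each machine other than the master independently with probability $\epsilon$. A corrupted machine follows the protocol on a sample from $Q_0$ or $Q_1$, respectively. The two experiments then differ only through the master's sample. By (1) and a Chernoff bound, the budget $\alpha m$ is exceeded with probability at most $1/20$. The two success probabilities thus sum to at most $1+1/8+1/10<3/2$. This proves $\vartheta_{\rm cw}\ge\vartheta_{\rm opt}\ge\alpha/\sqrt n$.

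**Step 3: Two supports with almost equal gradients.** Let $K\ge3$, and first work with two features. Put $J=\{(1,1),(2,1),(2,2)\}$ and $\Gamma_0=aE_{11}+(B/2)E_{22}$. Consider the entry of $[H(\Gamma_0)_{JJ}]^{-1}$ indexed by $(1,1)$ and $(2,1)$. It is analytic in $a>0$, as in the proof of Lemma 3. It is nonzero for large $a$ by Lemma 2. We can therefore fix $a\in(0,B/2)$ at which it is nonzero.

The inverse function theorem gives a smooth curve through $\Gamma_0$, supported on $J$, along which $\mu_{21}$ and $\mu_{22}$ are constant. Its tangent $[H(\Gamma_0)_{JJ}]^{-1}E_{11}$ has a nonzero $(2,1)$ entry. We may thus parametrize it as $\Gamma_\vartheta$, $0\le\vartheta\le c$, with

$$
(\Gamma_\vartheta)_{21}=\vartheta,\qquad\|\Gamma_\vartheta-\Gamma_0\|_F\le C\vartheta .
$$

For $l\ge3$ we have $p_l=(1-p_1-p_2)/(K-2)$, so $\mu_{2l}=-(\mu_{21}+\mu_{22})/(K-2)$. The whole second row of $\mu(\Gamma_\vartheta)$ is therefore constant. The first row moves by at most $C\vartheta$.

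Now spread the first feature over $s-1$ coordinates. Let $U\in\mathbb R^{d\times2}$ have the orthonormal columns $(s-1)^{-1/2}\sum_{j<s}e_j$ and $e_s$, and put $\Theta^\vartheta=U\Gamma_\vartheta$. By (6), $\mu(\Theta^\vartheta)=U\mu(\Gamma_\vartheta)$. Hence

$$
\|\mu(\Theta^\vartheta)-\mu(\Theta^0)\|_{\max}\le C\vartheta/\sqrt s,\qquad\|\Theta^\vartheta-\Theta^0\|_F\le C\vartheta.\tag{14}
$$

Take $\vartheta=c\min\{\alpha\sqrt s,1\}/\sqrt n$ with $c$ small. Both matrices satisfy (A2). Since $n\ge s$, all their nonzero entries have magnitude at least $\vartheta$. Their supports differ at $(s,1)$.

**Step 4: The attack.** Fix a coordinate-wise protocol. Define its *ideal run* by answering every query $\Theta$ with $\mu(\Theta)-\mu(\Theta^0)$. The queries and output of this run depend only on the master's sample and random seed. By (13) and (14), the laws of this output under $\Theta^0$ and $\Theta^\vartheta$ are within $1/10$ in total variation.

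Fix $\lfloor\alpha m\rfloor$ Byzantine machines, let $\Theta^\star$ be either parameter, and condition on the master's sample and seed. The $T$ ideal queries are now fixed. Apply the first part of Lemma 5, with (11), to the other honest machines at each query and each coordinate. Including the master's own value changes an empirical distribution function by at most $2/m$. By (1) and a union bound, with probability at least $19/20$ the hypothesis of Lemma 6 holds in all $Tdq$ cases. There $\sigma\ge c/\sqrt n$, and $b$ is the relevant entry of $\mu(\Theta)-\mu^\star$.

By (14) and the choice of $\vartheta$, each ideal answer is within $\alpha\sigma/2$ of $b$. Lemma 6 lets the Byzantine machines produce that answer exactly. By induction on the rounds, the actual run then equals the ideal run.

The success probabilities under the two parameters therefore sum to at most $1+1/10+2/20<3/2$. No coordinate-wise protocol succeeds at level $\vartheta$, which completes the proof. ∎
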